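# Invertible Deep Neural Cryptography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block cipher is a permutation, but its provably secure implementation as a deep neural network (DNN), due to Gerault, Hambitzer, Ronen and Shamir, is far from one: it sends every ambiguous real input to zero. We ask whether a ReLU network can implement an $n$-bit cipher, be a bijection of $\mathbb R^n$, and remain secure against real-valued queries. We prove three results, for $n\ge4$ and in exact arithmetic.

First, any correct encryption and decryption networks can be combined into a volume-preserving bijection, each value of which can be simulated perfectly with one binary query. That query may be a *decryption*, even when the attacker only encrypts.

Second, this defect is unavoidable for deterministic transformations that work for all permutations. If the resulting networks are injective, with equal input and output dimension, then simulating one real query from encryptions alone takes $2^{n-1}$ queries in the worst case. This bound is tight, and $2^{n/2}/6$ queries are needed even with error $1/3$.

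Third, an independent pseudorandom function removes the defect against efficient attackers. Each real encryption is then simulated by one binary encryption, and each real decryption by one binary decryption.

**Keywords:** Deep neural cryptography, invertible neural networks, block ciphers, query complexity, secure implementation.

## 1 Introduction

A cipher implemented as a DNN accepts inputs that its designer never considered, since every input "bit" can be a real number. Gerault, Hambitzer, Ronen and Shamir [9] showed that such inputs reveal the key of natural implementations of AES. They also gave a transformation that makes any correct implementation secure, in the sense that the answer to a real query can be computed from one binary query.

Consider what this transformation does to AES. The cipher permutes $\{0,1\}^{128}$, but the protected network outputs the zero vector as soon as one input lies between $1/3$ and $2/3$. The protected decryption network therefore fails to invert the protected encryption network. Neither can serve as a stand-alone layer of a normalizing flow or a reversible network [8,10,12], where every layer must be a bijection. This leads to a question that appears not to have been asked:

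> *Can a secure DNN implementation of a permutation itself be a permutation?*

Continuity is what makes this difficult. As a map of sets, AES extends to a bijection that fixes every nonbinary point. A continuous bijection must drag a neighborhood of each plaintext along with it, and must push aside whatever was near the ciphertext. An attacker can observe the displaced points.

**Invertibility and the Direction of Queries.** We show that this displacement can be arranged to reveal nothing beyond binary encryptions and decryptions. That suffices when the attacker is allowed both. For a trapdoor permutation, or a device meant only to encrypt, it does not: one real encryption query to our first network decrypts any chosen ciphertext.

Our main theorem shows that no deterministic design can be efficiently simulated from encryptions alone, if it is to work for every permutation. For perfect simulation, the best possible cost is exactly half of the codebook per real query. The proof uses only that the networks are continuous, piecewise affine and injective, so it is independent of their size and depth.

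Thus some inputs are necessarily hard to simulate. Our last construction uses a second secret key to put them where the attacker cannot find them.

**Contributions.** All results assume exact arithmetic, as in [9].

1. A blackbox transformation that yields an invertible, volume-preserving implementation of any cipher with block length $n\ge4$. It uses two copies each of the encryption and decryption networks, a constant number of further layers, and no extra input or output coordinates. One binary query, in a direction chosen by the simulator, simulates it perfectly (section 5).
2. An attack on this implementation that decrypts with one real encryption query (section 6).
3. A tight lower bound of $2^{n-1}$ encryption queries for perfectly simulating any deterministic, dimension-preserving, injective implementation of all permutations, and a bound of $2^{n/2}/6$ for error $1/3$ (section 7).
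4. An invertible implementation that, assuming a pseudorandom function (PRF), is computationally simulatable with one query in the same direction as the attacker's (section 8).

## 2 Related Work

### Secure Implementations in DNNs

The transformation of [9] rounds the input and masks the output. The same two ingredients appear in hardness results for learning by Daniely and Vardi [7] and by Chen, Gollakota, Klivans and Meka [5]. Masking collapses open sets to a point, so it does not give injective networks. Kim and Lee [14] attacked the protected AES of [9] in floating-point arithmetic. We make no claim about that setting.

### Invertible Networks and Reversible Computation

Our networks consist of the additive coupling layers of Dinh, Krueger and Bengio [8]. Bennett [3] computes a permutation in place by writing down its output and then erasing the input with the inverse permutation. Combined with [9], his method gives a bijection of $\mathbb R^{2n}$ simulated by two queries, one in each direction. Section 5 combines his idea with the standard topological operation of pushing a point along an arc, and obtains dimension $n$ and one query.

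The closest analogue of our lower bound is quantum. Kashefi, Kent, Vedral and Banaszek [13] showed that realizing $|b\rangle\mapsto|\pi(b)\rangle$ takes $\Theta(2^{n/2})$ standard queries to $\pi$. Their lower bound runs the circuit backwards. That argument is unavailable here, because neither a bijective DNN nor its simulator has to consist of reversible steps.

### Query Complexity

Section 7 uses the bounded-memory adversary for the pigeonhole principle that is familiar from resolution width [2]. Its bounded-error part adapts Nisan's argument about minimal sensitive blocks [15], which was extended to permutations by Dafni et al. [6]. Section 8 hides a long path that can be explored only one step at a time. This idea underlies lower bounds for Brouwer fixed points [11] and cryptographic hardness of PPAD [4].

## 3 Preliminaries

### 3.1 Basic Definitions and Notation

Let $n\ge4$ and $N=2^n$, and let $\pi$ be a permutation of $\{0,1\}^n$. We write $b$ for plaintexts and $y$ for ciphertexts. All norms are maximum norms.

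**Definition 1 (DNN).** *A DNN is a composition of affine maps and coordinatewise applications of $\mathrm{ReLU}(x)=\max(0,x)$. Its depth is the number of ReLU layers, and its size is the number of ReLUs.*

Keys are fixed in the weights and biases. A value can be carried through a layer by two neurons, since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

**Definition 2 (Coupling Layer).** *A coupling layer splits the coordinates into two groups and maps $(x,x')$ to $(x,x'+A(x))$, where $A$ is a DNN.*

A coupling layer preserves volume. Its inverse is the coupling layer that subtracts $A(x)$.

**Definition 3 (Invertible Implementation).** *A DNN $E:\mathbb R^n\to\mathbb R^n$ is a correct implementation of $\pi$ if $E(b)=\pi(b)$ for all binary $b$. It is an invertible implementation if it is also a bijection whose inverse is a DNN.*

### 3.2 The Threat Model

The attacker adaptively queries $E$, and possibly $E^{-1}$, at real points. As in [9], an implementation is secure if these answers can be produced by a simulator that has only binary oracle access to the cipher. The same simulator must work for every $\pi$. For permutations, there are two versions of this requirement.

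**Definition 4 (Simulators).** *A two-sided simulator may query both $\pi$ and $\pi^{-1}$ at any time. A direction-preserving simulator queries only $\pi$ when answering a query to $E$, and only $\pi^{-1}$ when answering a query to $E^{-1}$.*

The noninvertible networks of [9] have direction-preserving simulators.

## 4 Basic Gadgets

We use the step function of [9],

$$\mathrm{STEP}(s)=3\big(\mathrm{ReLU}(s-\tfrac13)-\mathrm{ReLU}(s-\tfrac23)\big),$$

which equals $0$ for $s\le\frac13$, equals $1$ for $s\ge\frac23$, and is linear in between. For $c\in\mathbb R^k$, let $\mathrm{Int}(c)=\sum_i2^{i-1}c_i$.

**Extracting Bits.** The network $\mathrm{Bits}_k(s)$ computes its top output as $c_k=\mathrm{STEP}(s-2^{k-1}+1)$, and its other outputs as $\mathrm{Bits}_{k-1}(s-2^{k-1}c_k)$. By induction, it returns the binary digits of $a\in\{0,\dots,2^k-1\}$ whenever $|s-a|\le\frac13$.

**Distance to an Integer.** Put $\mathrm{Dist}_0(s)=|s|$ and

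$$\mathrm{Dist}_k(s)=\mathrm{Dist}_{k-1}\Big(\big|s-\tfrac{2^k-1}{2}\big|-\tfrac12\Big).$$

Each step folds $\{0,\dots,2^k-1\}$ about its center, so $\mathrm{Dist}_k(s)$ is the distance from $s$ to this set.

**Gating.** For $a\in[0,1]$ and $c\in\mathbb R^k$, put

$$\mathrm{Gate}(a,c)=\sum_i2^{i-1}\,\mathrm{ReLU}\big(a+\mathrm{STEP}(c_i)-1\big).$$

This equals $a\cdot\mathrm{Int}(c)$ if $c$ is binary. If $a=0$, it equals $0$ for every $c$.

**Packing.** We obtain workspace by storing several bits in one coordinate. Split the $n$ coordinates into $m$ blocks, the first of size 4 or 5 and the others of size 2. On each block $(x_1,\dots,x_k)$, apply the two coupling layers

$$x_1\leftarrow\mathrm{Int}(x),\qquad\text{then}\qquad x_i\leftarrow x_i-\mathrm{Bits}_k(x_1)_i\quad(2\le i\le k).$$

Call the resulting public bijection $P$.

After packing, let $u\in\mathbb R^m$ collect the first coordinates of the blocks, and let $v\in\mathbb R^m$ collect the second coordinates. Let $t$ and $w$ be the third and fourth coordinates of the first block. A fifth coordinate, if present, is left unchanged and omitted from the notation. We write points as $(t,z)$ with $z=(u,v,w)$. Without a subscript, Bits and Dist act block by block, as does Gate on $n$-bit strings.

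Let $\bar b\in\mathbb Z^m$ list the values of the blocks of $b$. Then $P(b)=(0,\bar b,0,0)$. Since Bits is locally constant near these points, there is a linear map $\Lambda$, independent of $b$, such that

$$P(b+\xi)=P(b)+\Lambda\xi\quad\text{and}\quad\|\Lambda\xi\|\le31\|\xi\|<\tfrac18\qquad\text{for }\|\xi\|\le\tfrac1{250}.\tag{1}$$

## 5 An Invertible Implementation of Any Block Cipher

### 5.1 The Blackbox Transformation

We join each plaintext to its ciphertext by a thin tube, slide points along the tubes, and leave all other points fixed. To do this for all $N$ tubes at once, we straighten them, apply a public sliding map, and bend them back. Outside the tubes, the last step exactly undoes the first, including whatever the unprotected networks computed on nonbinary inputs.

Let $D$ and $D'$ be any correct implementations of $\pi$ and $\pi^{-1}$. The construction has two further parameters, an integer $M\ge1$ and a real-valued DNN $Z(t,u)$. We require that

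$$Z(t,u)=h_b(t)\quad\text{whenever }\|u-\bar b\|<\tfrac14,\tag{2}$$

for some functions $h_b$ that vanish outside $(-M+\frac13,\,M+\frac23)$. The *basic implementation* takes $M=1$ and $Z=0$. The general case is needed in section 8.

For $y=\pi(b)$, define the curve and its *tube* by

$$\gamma_b(t)=\Big(\bar b+\mathrm{STEP}(t-1)(\bar y-\bar b),\ \ \mathrm{STEP}(t+1)\,\bar y,\ \ h_b(t)\Big),$$

$$U_b=\{(t,z):\|z-\gamma_b(t)\|<\tfrac14\}.$$

As $t$ increases, the $(u,v)$ part of the curve moves from $(\bar b,0)$ to $(\bar b,\bar y)$ and then to $(\bar y,\bar y)$. In particular,

$$\text{on }\gamma_b,\qquad u=\bar b\ \text{ for }t\le1,\qquad v=\bar y\ \text{ for }t\ge0.\tag{3}$$

**Bending.** The map $\mathrm{Bend}$ consists of two coupling layers:

$$(v,w)\leftarrow(v,w)+\Big(\mathrm{Gate}\big(\mathrm{STEP}(t+1),D(\mathrm{Bits}(u))\big),\ Z(t,u)\Big),$$

$$u\leftarrow u+\mathrm{Gate}\big(\mathrm{STEP}(t-1),\mathrm{Bits}(v)\big)-\mathrm{Gate}\big(\mathrm{STEP}(t-1),D'(\mathrm{Bits}(v))\big).$$

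**Sliding.** Let

$$\lambda(\zeta)=\mathrm{ReLU}\Big(1-\sum_i\mathrm{ReLU}(8|\zeta_i|-1)\Big).$$

This function takes values in $[0,1]$. It equals $1$ for $\|\zeta\|\le\frac18$ and $0$ for $\|\zeta\|\ge\frac14$. With $L=2M+1$, the map $\mathrm{Slide}$ is the coupling layer

$$t\leftarrow t+L\cdot\lambda(\mathrm{Dist}(u),v,w).$$

---

**Algorithm 1** The invertible implementation $E$

**Input:** $x\in\mathbb R^n$.

1. Set $(t,u,v,w)\leftarrow P(x)$, and then $t\leftarrow t-M$.
2. Apply $G=\mathrm{Bend}\circ\mathrm{Slide}\circ\mathrm{Bend}^{-1}$.
3. Set $t\leftarrow t-M-1$ and $v\leftarrow v-\mathrm{Gate}(1,\mathrm{Bits}(u))$.
4. **Return** $P^{-1}(t,u,v,w)$.

---

Every step consists of coupling layers, so $E$ is a volume-preserving bijection and $E^{-1}$ is a DNN. Steps 1, 3 and 4 are public bijections. Oracle access to $E^{\pm1}$ is therefore equivalent to oracle access to $G^{\pm1}$.

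### 5.2 Correctness

**Lemma 1.** *The tubes are pairwise disjoint, and $G$ fixes every point outside them. For $\|\zeta\|<\frac14$,*

$$G^{\pm1}\big(t,\gamma_b(t)+\zeta\big)=\big(t',\gamma_b(t')+\zeta\big),\qquad t'=t\pm L\lambda(\zeta).$$

*Proof.* Let $S_b$ be the straight tube of points $(t,(\bar b,0,0)+\zeta)$ with $\|\zeta\|<\frac14$. At such a point $\mathrm{Bits}(u)=b$, so the first layer of Bend adds $\mathrm{STEP}(t+1)\bar y$ to $v$ and $h_b(t)$ to $w$.

If $t\le1$, both gates in the second layer output zero. If $t>1$, then $v$ is now within $\frac14$ of $\bar y$, so the second layer adds $\mathrm{STEP}(t-1)(\bar y-\bar b)$ to $u$. In both cases,

$$\mathrm{Bend}\big(t,(\bar b,0,0)+\zeta\big)=\big(t,\gamma_b(t)+\zeta\big).$$

Thus the bijection Bend maps the disjoint sets $S_b$ onto the sets $U_b$.

On $S_b$, Slide adds $L\lambda(\zeta)$ to $t$. Outside all the $S_b$, we have $\|(\mathrm{Dist}(u),v,w)\|\ge\frac14$, so Slide is the identity. The lemma follows by conjugation. ∎

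**Lemma 2.** *For binary $b$ and $\|\xi\|\le\frac1{250}$, we have $E(b+\xi)=\pi(b)+\xi$.*

*Proof.* Write $\Lambda\xi=(\delta,\zeta)$. By (1), $|\delta|$ and $\|\zeta\|$ are less than $\frac18$. We have

$$\gamma_b(\delta-M)=(\bar b,0,0),\qquad\gamma_b(\delta+M+1)=(\bar y,\bar y,0).$$

Step 1 therefore produces $(\delta-M,\gamma_b(\delta-M)+\zeta)$. Since $\lambda(\zeta)=1$, step 2 produces $(\delta+M+1,(\bar y,\bar y,0)+\zeta)$. Step 3 produces $(\delta,(\bar y,0,0)+\zeta)$, which is $P(y+\xi)$ by (1). ∎

Small perturbations of a binary plaintext, which drive the attacks of [9], thus pass through $E$ unchanged.

### 5.3 Security Proof

**Theorem 1 (Perfect Two-Sided Simulation).** *Let $D$ and $D'$ be correct implementations of $\pi$ and $\pi^{-1}$, each of depth at most $d$ and size at most $s$. Then the basic implementation $E$ is an invertible, volume-preserving implementation of $\pi$. Both $E$ and $E^{-1}$ have depth at most $4d+O(1)$ and size at most $4s+O(n(d+1))$.*

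*A deterministic two-sided simulator computes $E(x)$ or $E^{-1}(x)$ exactly, for any real $x$, with at most one binary query.*

*Proof.* Correctness is Lemma 2. Each of Bend and its inverse contains one copy of $D$ and one of $D'$. The remaining gadgets have constant depth and size $O(n)$, because the blocks have at most five coordinates. Carrying the state costs $O(n)$ neurons per layer.

Consider a query $(t,z)$ to $G^{\pm1}$. By (3), at most one tube is a candidate to contain it.

- If $t\le1$, the simulator looks for $b$ with $\|u-\bar b\|<\frac14$ and queries $\pi(b)$.
- If $t>1$, it looks for $y$ with $\|v-\bar y\|<\frac14$ and queries $\pi^{-1}(y)$.

If there is no such string, the point is fixed. Otherwise the simulator knows the pair $(b,y)$, and hence $\gamma_b$. It tests membership in $U_b$ and answers by Lemma 1. ∎

## 6 Attacking the Basic Implementation

The simulator above sometimes decrypts while answering an encryption query. The attacker can do the same.

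Given a ciphertext $y$, let $\epsilon=\frac1{250}$ and $t=\frac53-\frac\epsilon3$, so that $\mathrm{STEP}(t-1)=1-\epsilon$. For the unknown plaintext $b=\pi^{-1}(y)$, the point $(t,\bar y,\bar y,0)$ has offset

$$\zeta=(\epsilon(\bar y-\bar b),0,0)$$

from $\gamma_b(t)$, and $\|\zeta\|\le31\epsilon<\frac18$. Lemma 1 gives

$$G(t,\bar y,\bar y,0)=\big(t+3,\ \bar y+\epsilon(\bar y-\bar b),\ \bar y,\ 0\big).$$

The attacker reads $b$ from this answer. One query to $E$ therefore decrypts any ciphertext.

## 7 An Exponential Gap for Every Deterministic Transformation

We now show that no deterministic transformation has an efficient direction-preserving simulator if it yields injective networks for all permutations. We allow extra coordinates, provided that they start and end at zero on binary inputs. Thus we fix $\ell\ge n$ and regard binary strings as points of $\mathbb R^\ell$ by padding them with zeros.

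**Theorem 2 (The Cost of Avoiding Decryption).** *For every permutation $\pi$ of $\{0,1\}^n$, let $H_\pi:\mathbb R^\ell\to\mathbb R^\ell$ be an injective DNN with $H_\pi(b)=\pi(b)$ for all binary $b$. Suppose that a randomized, computationally unbounded simulator makes at most $q$ queries to $\pi$ and none to $\pi^{-1}$. Suppose that, for every $\pi$ and $x$, it outputs $H_\pi(x)$ with probability at least $1-\varepsilon$.*

*(a) If $\varepsilon=0$, then $q\ge2^{n-1}$.*

*(b) If $\varepsilon\le\frac13$, then $q\ge2^{n/2}/6$.*

*(c) Some such family, with $\ell=n$, has a simulator with $\varepsilon=0$ and $q=2^{n-1}$.*

The idea is to fix a ciphertext $y$ and consider all outputs that the simulator can produce without ever receiving $y$ from its oracle. If it makes few queries, this set has no boundary, so it is the whole space. But the set cannot contain $y$ itself.

### 7.1 A Topological Lemma

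Every DNN is continuous, and is affine on each region of some finite hyperplane arrangement. Take one arrangement that works for all $N!$ networks, and call the closures of its full-dimensional regions *cells*. By injectivity, the affine map that $H_\pi$ computes on a cell is invertible.

A *table* is a partial injection from $\{0,1\}^n$ to itself. Every table extends to a permutation. Two tables are *compatible* if their union is a table.

A table $\tau$ *certifies* a cell $C$ if all permutations extending $\tau$ have the same restriction $H_\pi|_C$. We denote the corresponding affine map by $H_{C,\tau}$.

Fix a ciphertext $y$ and an integer $0\le k\le N-2$. A table is *admissible* if it has at most $k$ entries and does not take the value $y$.

**Lemma 3.** *There are a cell $C$ and an admissible table $\tau$ such that no admissible table compatible with $\tau$ certifies $C$.*

*Proof.* Suppose not. Let $W$ be the union of the sets $H_{C,\tau}(C)$ over all cells $C$ and all admissible tables $\tau$ that certify $C$. This is a finite union of closed, full-dimensional polyhedra. Our supposition, applied to the empty table, shows that $W$ is nonempty.

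*The set $W$ does not contain $y$.* Suppose that $H_{C,\tau}(x)=y$ for such a pair $(C,\tau)$ and some $x\in C$. There are two distinct strings $b,b'$ outside the domain of $\tau$. Since $\tau$ does not take the value $y$, it has extensions $\pi,\pi'$ with $\pi(b)=\pi'(b')=y$. Injectivity of $H_\pi$ gives $x=b$, while injectivity of $H_{\pi'}$ gives $x=b'$. This is impossible.

*The set $W$ is all of $\mathbb R^\ell$.* Take all intersections of two distinct hyperplanes of the arrangement, and let $B$ be the union of their images under all the maps $H_{C,\tau}$. Then $B$ is a finite union of affine subspaces of codimension two, so $\mathbb R^\ell\setminus B$ is connected and dense. The set $W\setminus B$ is nonempty and closed in this space. We show that it is also open.

Let $H_{C,\tau}(x)\in W\setminus B$, with $x\in C$ and $\tau$ admissible. Then $x$ lies on at most one hyperplane. Hence there is a cell $C'$, possibly equal to $C$, such that $C\cup C'$ is a neighborhood of $x$.

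By our supposition, some admissible $\tau'$ compatible with $\tau$ certifies $C'$. Choose a permutation $\pi$ extending $\tau\cup\tau'$. Then

$$H_\pi(C\cup C')=H_{C,\tau}(C)\cup H_{C',\tau'}(C')\subseteq W.$$

By invariance of domain, a continuous injection of $\mathbb R^\ell$ into itself is an open map. The left side is therefore a neighborhood of $H_{C,\tau}(x)$.

Connectedness now gives $W\supseteq\mathbb R^\ell\setminus B$. Since $W$ is closed, $W=\mathbb R^\ell$, which contradicts $y\notin W$. ∎

To apply the lemma, choose a point $x_C$ in each cell $C$ at which distinct affine maps $H_\pi|_C$ take distinct values. This excludes only finitely many proper affine subspaces. The single value $H_\pi(x_C)$ then determines $H_\pi|_C$.

### 7.2 Perfect Simulation

*Proof of Theorem 2(a).* Suppose that $2q\le N-1$, and take $k=q\le N-2$. Let $C$ be any cell and $\tau$ any admissible table. There are finitely many permutations, so we can fix coins with which the simulator is correct on $x_C$ for all of them.

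Run the simulator on $x_C$. Answer from $\tau$ when possible, and answer repeated queries consistently. Answer every other query with a value that differs from $y$, from all values of $\tau$, and from all earlier answers. At most $1+q+(q-1)\le N-1$ values are excluded, so such a value exists.

The resulting transcript $\tau'$ is admissible and compatible with $\tau$. The simulator has the same output for all permutations extending $\tau'$, so $\tau'$ certifies $C$. Since $C$ and $\tau$ were arbitrary, this contradicts Lemma 3. ∎

It follows that the decryption network in section 5 is needed even if security is not required.

**Corollary 1.** *Consider a fixed DNN from $\mathbb R^\ell$ to $\mathbb R^\ell$ with $c$ slots for subnetworks. Suppose that, for every $\pi$, filling the slots with any correct implementation of $\pi$ gives an injective network that agrees with $\pi$ on binary inputs. Then $c\ge2^{n-1}$.*

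*Proof.* By [9, section 4.2 and Theorem 1], every $\pi$ has a correct implementation whose value at any real point is computed by a universal simulator with at most one query to $\pi$. Fill the slots with it. The whole network can then be evaluated with $c$ queries, and Theorem 2(a) applies. ∎

### 7.3 Simulation with Error

*Proof of Theorem 2(b).* Clearly $q\ge1$. Suppose that $36q^2<N$, and take $k=18q^2\le N-2$. Fix any cell $C$ and write $f(\pi)=H_\pi(x_C)$.

Let $p_\pi(b)$ be the probability that the simulator queries $b$ on input $x_C$ with oracle $\pi$. Then $\sum_bp_\pi(b)\le q$. Two runs with the same coins agree until they query a point where their oracles differ. Hence

$$f(\pi)\ne f(\pi')\quad\Longrightarrow\quad\sum_{b:\ \pi(b)\ne\pi'(b)}p_\pi(b)\ge\tfrac13.\tag{4}$$

Let $K_\pi=\{b:p_\pi(b)\ge\frac1{18q}\}$, so that $|K_\pi|\le k$. We claim that the restriction of $\pi$ to $K_\pi$ certifies $C$.

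If not, some $\pi'$ agrees with $\pi$ on $K_\pi$ and has $f(\pi')\ne f(\pi)$. Choose it so that $\Delta=\{b:\pi(b)\ne\pi'(b)\}$ is as small as possible.

For $b\in\Delta$, let $b^*=\pi'^{-1}(\pi(b))$. The map $b\mapsto b^*$ permutes $\Delta$. Exchanging the values of $\pi'$ at $b$ and $b^*$ gives a permutation that differs from $\pi$ on a proper subset of $\Delta$. By minimality, its $f$-value is $f(\pi)$. Applying (4) to $\pi'$ and this permutation gives

$$p_{\pi'}(b)+p_{\pi'}(b^*)\ge\tfrac13.$$

Summing over $b\in\Delta$ yields $|\Delta|\le6q$. Since $\Delta$ is disjoint from $K_\pi$, we obtain $\sum_{b\in\Delta}p_\pi(b)<\frac13$. This contradicts (4) and proves the claim.

Now let $\tau$ be any admissible table, and let $\pi$ be a uniformly random extension of it. New answers are drawn without replacement from $N-|\tau|>18q^2$ values, one of which is $y$. Therefore

$$\mathbb E_\pi\big[p_\pi(\pi^{-1}(y))\big]\le\frac q{N-|\tau|}<\frac1{18q}.$$

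Some extension $\pi$ thus has $\pi^{-1}(y)\notin K_\pi$. Its restriction to $K_\pi$ is admissible, is compatible with $\tau$, and certifies $C$. This contradicts Lemma 3. ∎

### 7.4 Half of the Codebook Suffices

*Proof of Theorem 2(c).* Use the packing of section 4 with a single block. Binary strings become the points $(b,0)$ of a plane, with $b\in\{0,\dots,N-1\}$. We leave the other coordinates unchanged.

Define $g$ on the grid $\Gamma=\{0,\frac12,1,\dots,N-1\}$ by $g(b)=\pi(b)$ at integers and $g=0$ at the other points. Interpolate linearly, and extend $g$ by constants to $\mathbb R$.

On $\Gamma\times\{0,\dots,N-1\}$, define

$$\varphi(u,v)=\begin{cases}u-N&\text{if }u<\pi^{-1}(v),\\0&\text{if }u=\pi^{-1}(v),\\u&\text{if }u>\pi^{-1}(v).\end{cases}$$

Cut each grid rectangle along a fixed diagonal and interpolate linearly on the triangles. Outside $[0,N-1]^2$, put $\varphi(u,v)=\varphi(\hat u,\hat v)+u-\hat u$, where $(\hat u,\hat v)$ is the nearest point of the square.

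The grid values increase strictly with $u$, and every triangle has a side parallel to the $u$-axis. Each $\varphi(\cdot,v)$ is therefore an increasing bijection of $\mathbb R$. It follows that

$$(u,v)\mapsto\big(v+g(u),\ \varphi(u,v+g(u))\big)$$

is a bijection, and it sends $(b,0)$ to $(\pi(b),0)$. It is a DNN, because every continuous piecewise affine function with finitely many pieces is one [1]. Unpacking gives $H_\pi$.

If $u\le\frac{N-1}2$, query $\pi$ on the lower half of its domain. This determines $g(u)$. It also determines how every grid point up to $\frac{N-1}2$ compares with every preimage, and hence determines $\varphi(u,\cdot)$. If $u>\frac{N-1}2$, query the upper half instead. ∎

## 8 A Randomized Defense and Its Security Proof

Theorem 2 shows that inputs which are hard to simulate exist. If the implementation has a secret of its own, the attacker may still be unable to locate them.

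### 8.1 Hiding the Tubes

The attack of section 6 probes the part of a tube where $u$ moves from $\bar b$ to $\bar y$. We give this part a secret $w$-coordinate, and separate it from both public ends by an exponentially long random zigzag. An encryption query near the ciphertext end slides toward that end. Exploring backwards from there proceeds only one segment at a time.

Let $\kappa\ge1$ and $M=2^\kappa$. Take a function

$$\rho:\{0,1\}^n\times\{1-M,\dots,M\}\to\{0,\dots,M-1\},$$

and put

$$h_b(t)=\sum_{i=1-M}^{M}\beta(t-i)\,\rho(b,i),\qquad\beta(s)=1-\mathrm{STEP}(|s|).$$

The function $\beta$ vanishes for $|s|\ge\frac23$ and is at least $\frac12$ for $|s|\le\frac12$. In particular, $h_b$ vanishes outside $(-M+\frac13,M+\frac23)$, as section 5 requires.

**Implementing the Zigzag.** Write each index uniquely as $i=2r+e-M$, with $0\le r<M$ and $e\in\{1,2\}$. Let $F$ be any correct DNN that maps $b$, the bits of $r$, and the bit $e-1$ to the bits of $\rho(b,i)$. Define

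$$s_e=\frac{t+M-e}2,\qquad a_e=1-\mathrm{STEP}\big(2\,\mathrm{Dist}_\kappa(s_e)\big),$$

$$Z(t,u)=\sum_{e=1}^2\mathrm{Gate}\Big(a_e,\ F\big(\mathrm{Bits}(u),\mathrm{Bits}_\kappa(s_e),e-1\big)\Big).$$

For each $e$, at most one index $i=2r+e-M$ has $\beta(t-i)>0$. If there is one, then $a_e=\beta(t-i)$ and $|s_e-r|<\frac13$, so $r$ is decoded exactly. Otherwise $a_e=0$ and the gate outputs zero. This proves (2).

Let $E_\rho$ be Algorithm 1 with these $M$ and $Z$. By section 5.1 and Lemma 2, it is an invertible, volume-preserving implementation of $\pi$ for every $\rho$.

**Overhead.** The network contains two copies each of $D$ and $D'$, and four copies of $F$. Its size is polynomial in $n$, $\kappa$ and the sizes of these networks. The added gadgets have weights of $O(\kappa)$ bits.

### 8.2 Security Proof

**Theorem 3 (Direction-Preserving Simulation).** *There is a stateful, direction-preserving simulator for $(E_\rho,E_\rho^{-1})$ that makes at most one binary query per real query and has the following properties.*

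*(a) Let $\rho$ be uniformly random and secret. For every $\pi$ and every attacker making at most $Q$ real queries, the real and simulated views have statistical distance at most $Q/2^\kappa$. The attacker may be unbounded and may know $\pi$.*

*(b) Let $\rho$ be a PRF with an independent secret key, and let $\pi$ be an efficiently sampled cipher that is efficiently computable in both directions given its key. Consider a polynomial-time attacker making at most $Q$ rational queries. Its distinguishing advantage is at most $Q/2^\kappa$ plus that of a polynomial-time PRF distinguisher making at most $4Q$ queries.*

*Proof.* We may assume $Q<M$, since otherwise the bounds are trivial.

The simulator records each pair $(b,y)$ that it learns from a binary query, and calls that pair *open*. It samples entries of a random $\rho$ only when it needs them. It stores $\rho(b,i)$ under the name $(b,i)$ if $i\le0$, and under the name $(\pi(b),i)$ if $i\ge1$. Names correspond bijectively to entries, so the simulator can sample an entry with $i\ge1$ knowing only the ciphertext.

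---

**Algorithm 2** Simulating the $j$-th query $(t,z)$, where $z=(u,v,w)$

Below, $b$ is the string with $\|u-\bar b\|<\frac14$, and $y$ is the string with $\|v-\bar y\|<\frac14$. If the required string does not exist, return $(t,z)$.

**Query to $G$:**

1. If $t\le1$, find $b$, query $\pi(b)$, and open the pair. Otherwise, find $y$.
2. If the pair is open or $t>M+1-j$, test membership in its tube and answer by Lemma 1.
3. Otherwise, *guess* that the point is outside the tube and return $(t,z)$.

**Query to $G^{-1}$:**

1. If $t\ge0$, find $y$, query $\pi^{-1}(y)$, and open the pair. Otherwise, find $b$.
2. If the pair is open or $t<j-M$, test membership in its tube and answer by Lemma 1.
3. Otherwise, *guess* that the point is outside the tube and return $(t,z)$.

---

*All answers other than guesses are exact.* By (3), step 1 identifies the only tube that can contain the query. If its pair is open, the simulator can evaluate the whole curve.

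Suppose that the pair is not open and step 2 is used for $G$. Then $t>M+1-j\ge2$, and only values $t'\ge t$ are needed. For these, $\gamma_b(t')=(\bar y,\bar y,h_b(t'))$. This involves only indices $i\ge M+1-j$, whose entries are stored under $y$.

Likewise, for $G^{-1}$ we have $t'\le t<j-M\le-1$ and $\gamma_b(t')=(\bar b,0,h_b(t'))$. This involves only indices $i\le j-M$, whose entries are stored under $b$. Step 2 can therefore always be carried out exactly.

*Guesses are rarely wrong.* Sample $\rho$ in advance, and let the simulator read its entries when needed. The simulated interaction agrees with the real interaction for this $\rho$ until the first wrong guess.

By the preceding analysis, before query $j$ the simulator has read entries of a pair that is not open only at indices

$$i\ge M+2-j\qquad\text{or}\qquad i\le j-1-M.$$

If query $j$ is answered by a guess, then either $1<t\le M+1-j$ or $j-M\le t<0$. Let $i^*$ be an integer nearest to $t$, and let $U_b$ be the candidate tube. Then $j-M\le i^*\le M+1-j$, so the entry $\rho(b,i^*)$ exists and has not been read.

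Condition on the attacker's coins and the entries read so far, which fix the query. Condition further on all remaining entries except $\rho(b,i^*)$. That entry is still uniform among $M$ integers.

The guess can be wrong only if $|w-h_b(t)|<\frac14$. Since $\beta(t-i^*)\ge\frac12$, this confines $\rho(b,i^*)$ to an open interval of length at most $1$. Such an interval contains at most one integer, so the guess is wrong with probability at most $1/M$. A union bound over the queries proves (a).

For (b), the PRF distinguisher samples the cipher key itself. It identifies each candidate tube as in Theorem 1 and answers by Lemma 1. An answer needs at most two entries of $\rho$ for $h_b(t)$ and two for $h_b(t')$. On rational queries, all the arithmetic takes polynomial time. Replacing the PRF by a random function therefore changes the acceptance probability by this distinguisher's advantage, and (a) completes the proof. ∎

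In particular, let $\pi$ be a trapdoor permutation of $\{0,1\}^n$, let $\rho$ be a secure PRF, and let $2^{-\kappa}$ be negligible. Then $\pi$ remains one-way for efficient attackers with oracle access to $E_\rho$, although this network contains the trapdoor and is a continuous bijection.

## 9 Conclusion

In exact arithmetic, a neural block cipher can be a bijection of its entire real input space and still be provably secure. When the simulator may both encrypt and decrypt, one query gives perfect simulation. When it may only encrypt, the best deterministic transformation for all permutations needs exactly half of the codebook. An independent PRF key brings this back to one query, with computational security.

Two questions remain open. We do not know whether the bound $2^{n/2}/6$ for simulation with error has the right order. We also do not know whether the guarantee of Theorem 3 can be achieved with polynomially bounded Lipschitz constants, since our construction stretches distances exponentially in $\kappa$.
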